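# Generating the k-m-n Conditions for Strongly Equivalent Ground Logic Programs: One New Law at Each Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Answer Set Programming (ASP) and LP<sup>MLN</sup>, a $k$-$m$-$n$ condition tells when $m$ rules can be exchanged for $n$ rules, in the presence of $k$ others, while preserving strong equivalence. Exact conditions have been found by computer search for a few small sizes. In this paper, we determine what the conditions of every size generate, for ground disjunctive programs under strong equivalence in ASP and semi-strong equivalence in LP<sup>MLN</sup>. Firstly, for every $t\ge2$ and each semantics, we show that all valid replacements with $k+m+n\le t+1$ decompose into three fixed laws and one law with at most $t$ premises. The number of steps is bounded in terms of $t$ alone. Secondly, we give a model theory for each of these sizes in ASP. In particular, the replacements with $k+m+n\le3$ generate exactly intuitionistic equivalence. Thirdly, we show that each new law can shrink a program exponentially when all smaller replacements together cannot save one rule. Hence no finite set of $k$-$m$-$n$ conditions is complete, even for normal ASP programs or negation-free LP<sup>MLN</sup> programs. Finally, among the classes of ASP programs defined by bounds on the sizes of heads, positive bodies, and negative bodies, we determine exactly those in which a finite set of conditions is complete for rewriting within the class.

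## 1. Introduction

Two programs of Answer Set Programming (ASP) [7] are strongly equivalent if they have the same stable models in every context [10]. A part of a program can therefore be exchanged for a strongly equivalent part without inspecting the rest. Syntactic conditions that license such exchanges, called SE-conditions, are a basis of program simplification [6, 12].

Lin and Chen [11] organized the search for SE-conditions into the *$k$-$m$-$n$ problems*: describe when $K\cup M$ and $K\cup N$ are strongly equivalent, where $K$, $M$, and $N$ have $k$, $m$, and $n$ rules. They solved several small cases with the help of a computer. Zhang, Zhang, Feng, and Wang [18] made the search fully automatic and carried it over to the probabilistic language LP<sup>MLN</sup> [9]. The output grows very quickly. Their search returns 39392 conditions for the 1-1-1 problem, and leaves about 250 million candidates unverified for the 2-1-0 problem.

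These searches raise two questions. Which conditions of a given size are really new, rather than combinations of smaller ones? And is there a size after which nothing new appears? The closest earlier result is Wong's complete calculus for disjunctive ASP programs [17]. One of its inference rules has an unbounded number of premises, so its completeness answers neither question.

In this paper, we answer both questions for ground programs, in ASP and in LP<sup>MLN</sup>. We call the replacements with $k+m+n\le t+1$ *level $t$*. Our work has four parts.

Firstly, we give a basis for every level $t\ge2$ (Theorem 2). In each semantics, it consists of three fixed laws and one law with at most $t$ premises. Any consequence of $t$ rules is derived with at most $2^{t^2+t}$ applications of these laws, however long the rules are. For LP<sup>MLN</sup>, this concerns semi-strong equivalence. We add the weights for $t\ge3$ (Corollary 2).

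Secondly, we characterize every level $t\ge 2$ of ASP by a class of Kripke models (Theorem 3). Level 2 turns out to be exactly intuitionistic equivalence.

Thirdly, we separate consecutive levels exponentially (Theorem 4). For all $t\ge2$ and $q\ge1$, there is a program with $t^q+q$ rules that level $t+1$ reduces to $q+1$ rules. No sequence of level-$t$ replacements makes it shorter, even if the sequence passes through arbitrarily large programs with new atoms. So the search for new conditions never ends.

Finally, we classify the rule formats of ASP, given by bounds on the three parts of a rule, in which finitely many conditions suffice for rewriting within the format (Theorem 5).

## 2. Preliminaries

In this section, we fix the notation and recall the characterizations of strong equivalence that we use.

### 2.1. Syntax

A *rule* is an expression $H\leftarrow B,\ not\ C$, where $H$, $B$, and $C$ are finite, possibly empty, sets of ground atoms, and $H$ is read as a disjunction. We write it as $\langle H,B,C\rangle$. The head, positive body, and negative body of a rule $r$ are denoted by $h(r)$, $pb(r)$, and $nb(r)$. A rule is *normal* if $|h(r)|\le1$, and a *constraint* if $h(r)=\emptyset$.

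A *program* is a finite set of rules. We write $at(\cdot)$ for the set of atoms of a rule or program, and $X+x$ for $X\cup\{x\}$. As in [18], the weights of LP<sup>MLN</sup> rules are omitted, except in Section 3.4.

### 2.2. Semantics

A set $Y$ of atoms *satisfies* $\langle H,B,C\rangle$ unless $B\subseteq Y$ and $(H\cup C)\cap Y=\emptyset$. The reduct of a program $P$ is
$$P^Y=\{\langle H,B,\emptyset\rangle \mid \langle H,B,C\rangle\in P,\ C\cap Y=\emptyset\}.$$
In ASP, $Y$ is a stable model of $P$ if it is a minimal set satisfying $P^Y$. In LP<sup>MLN</sup>, $Y$ is a stable model of $P$ if it is an ASP stable model of the rules of $P$ that it satisfies.

### 2.3. Strong Equivalences

In either semantics, $P\equiv Q$ means that $P\cup R$ and $Q\cup R$ have the same stable models for every program $R$. In LP<sup>MLN</sup>, this is called semi-strong or structural equivalence.

**Definition 1 (HT-Models).** An *HT-interpretation* is a pair $(X,Y)$ of sets of atoms with $X\subseteq Y$. It *violates* $\langle H,B,C\rangle$

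- in ASP, if $C\cap Y=\emptyset$, and $B\subseteq W$ and $H\cap W=\emptyset$ for some $W\in\{X,Y\}$ (we then say that the rule is violated *at* $W$);
- in LP<sup>MLN</sup>, if $C\cap Y=\emptyset$, $B\subseteq X$, $H\cap X=\emptyset$, and $H\cap Y\ne\emptyset$.

It is an *HT-model* of $P$ if it violates no rule of $P$.

For LP<sup>MLN</sup>, these are the soft HT-models of [8].

**Theorem 1** ([10, 15] for ASP; [8, 16] for LP<sup>MLN</sup>). *$P\equiv Q$ iff $P$ and $Q$ have the same HT-models.*

We say that $P$ *entails* $r$, written $P\models r$, if no HT-model of $P$ violates $r$. In ASP, if $(X,Y)$ is an HT-model of $P$, then $Y$ satisfies $P$. Also, $Y$ satisfies $P$ iff $(Y,Y)$ is an ASP HT-model of $P$.

## 3. Levels and Their Laws

In this section, we firstly define the levels. Secondly, we list the laws. Thirdly, we prove that the laws generate the levels. Finally, we restore the weights.

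### 3.1. Levels

**Definition 2 (Levels).** A *replacement* is a step from $R\cup K\cup M$ to $R\cup K\cup N$, where $K\cup M\equiv K\cup N$. Its *size* is $|K|+|M|+|N|$. We write $P\approx_tQ$ if a finite sequence of replacements of size at most $t+1$ leads from $P$ to $Q$.

The intermediate programs may have any size and contain any atoms. Thus $\approx_t$ describes everything that can be achieved with the SE-conditions of all problems with $k+m+n\le t+1$.

**Definition 3 ($t$-Derivations).** We write $P\vdash_t r$ if there is a finite sequence of rules ending in $r$, each of which belongs to $P$ or is entailed by at most $t$ earlier rules. We write $P\vdash_tQ$ if $P\vdash_t r$ for all $r\in Q$.

**Lemma 1.** *$P\approx_tQ$ iff $P\vdash_tQ$ and $Q\vdash_tP$. This remains true when all rules are confined to a given class.*

*Proof.* Consider a replacement of size at most $t+1$. If $N\ne\emptyset$, then $|K\cup M|\le t$, and $K\cup M$ entails every rule of $N$. The same holds with $M$ and $N$ exchanged. Transitivity of $\vdash_t$ gives the direction from left to right.

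Conversely, adding a rule entailed by at most $t$ present rules is a replacement of size at most $t+1$. Let $D$ consist of $P$, $Q$, and all rules in the derivations of each from the other. Such additions lead from $P$ to $D$ and from $Q$ to $D$, and replacements are reversible. ∎

### 3.2. Laws

Let $t\ge2$. The calculus $\mathcal A_t$ for ASP has the following laws.

| Law | Premises | Conclusion | Side condition |
|---|---|---|---|
| A0 | none | $\langle H,B,C\rangle$ | $B\cap(H\cup C)\ne\emptyset$ |
| A1 | $\langle H,B,C\rangle$ | $\langle H',B',C'\rangle$ | $B\subseteq B'$, $C\subseteq C'$, $H\subseteq H'\cup C'$ |
| A2 | $\langle G+x,B,C\rangle$ and $\langle H,B+x,C\rangle$ | $\langle G\cup H,B,C\rangle$ | |
| A3$_t$ | $\langle\emptyset,B\cup T,C\rangle$, and $\langle H,B,C+x\rangle$ for all $x\in T$ | $\langle H,B,C\rangle$ | $\lvert T\rvert\le t-1$ |

The calculus $\mathcal L_t$ for LP<sup>MLN</sup> has the following laws.

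| Law | Premises | Conclusion | Side condition |
|---|---|---|---|
| L0 | none | $\langle H,B,C\rangle$ | $B\cap(H\cup C)\ne\emptyset$ or $H\subseteq C$ |
| L1 | $\langle H,B,C\rangle$ | $\langle H',B',C'\rangle$ | $B\subseteq B'$, $C\subseteq C'$, $H\setminus C'=H'\setminus C'$ |
| L2 | $\langle G,B,C\rangle$ and $\langle H,B,C\cup G\rangle$ | $\langle G\cup H,B,C\rangle$ | |
| L3$_t$ | $\langle H\cup T,B,C\rangle$, and $\langle H,B+x,C\rangle$ for all $x\in T$ | $\langle H,B,C\rangle$ | $\lvert T\rvert\le t-1$ |

The ASP laws and L0 are known transformations or variants of them; Section 6 gives their sources. Note that A3$_2$ with $H=\emptyset$ and $|T|=1$ is resolution on constraints.

**Lemma 2.** *Each law has at most $t$ premises, and they entail its conclusion in the respective semantics.*

*Proof.* The count is clear, and A0, A1, L0, and L1 are immediate from Definition 1. For the other laws, let $(X,Y)$ violate the conclusion. We find a violated premise.

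- A2: let the violation be at $W$. The second premise is violated if $x\in W$, and the first otherwise.
- A3$_t$: if $T\subseteq Y$, the constraint is violated. Otherwise take the premise for some $x\in T\setminus Y$.
- L2: the first premise is violated if $G\cap Y\ne\emptyset$, and the second otherwise.
- L3$_t$: if $T\cap X=\emptyset$, the first premise is violated. Otherwise take the premise for some $x\in T\cap X$. ∎

### 3.3. The Basis Theorem

We say that $P$ entails $r$ *minimally* if $P\models r$ and no proper subset of $P$ entails $r$. Part (i) of the next lemma adapts the matching proof of Tarsi's lemma on minimally unsatisfiable formulas [1].

**Lemma 3.** *Let $P\ne\emptyset$ entail $r$ minimally.*

(i) *In both semantics, $|at(P)\setminus at(r)|<|P|$.*

(ii) *In ASP, $|nb(\rho)\setminus nb(r)|<|P|$ for every $\rho\in P$.*

*Proof.* (i) Let $F=at(P)\setminus at(r)$, and suppose $|F|\ge|P|$. For $S\subseteq F$, let $P[S]$ be the set of rules of $P$ containing an atom of $S$. Choose a minimal non-empty $S\subseteq F$ with $|P[S]|\le|S|$.

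Every non-empty $G\subseteq P[S]$ contains at least $|G|$ atoms of $S$. Otherwise $S'=S\setminus at(G)$ would be a proper subset of $S$ with
$$|S'|>|S|-|G|\ge|P[S]|-|G|\ge|P[S']|,$$
contrary to the choice of $S$. By Hall's marriage theorem, there are distinct atoms $x_\rho\in S\cap at(\rho)$ for $\rho\in P[S]$.

Since $P[S]\neq\emptyset$, some HT-model $(X,Y)$ of $P\setminus P[S]$ violates $r$. For each $\rho\in P[S]$, remove $x_\rho$ from both $X$ and $Y$ if $x_\rho\in pb(\rho)$, and add it to both otherwise. Now no rule of $P[S]$ is violated. The other rules and $r$ contain no atom of $S$, so they are unaffected. This contradicts $P\models r$.

(ii) Let $(X,Y)$ be an HT-model of $P\setminus\{\rho\}$ that violates $r$. Passing to $(Y,Y)$ if necessary, we may assume that $r$ is violated at $X$.

For $z\in nb(\rho)\setminus nb(r)$, the pair $(X,Y+z)$ violates $r$ but not $\rho$. Hence it violates some $\sigma_z\in P\setminus\{\rho\}$. As $(X,Y)$ does not violate $\sigma_z$, the violation is at $Y+z$, and $pb(\sigma_z)\setminus Y=\{z\}$. Thus $z\mapsto\sigma_z$ is injective. ∎

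**Theorem 2 (Basis Theorem).** *Let $t\ge2$, $|P|\le t$, and $P\models r$. Then $r$ is derivable from $P$ by at most $2^{t^2+t}$ applications of the laws of $\mathcal A_t$ in ASP, and of $\mathcal L_t$ in LP<sup>MLN</sup>. Consequently, for a program $P$ of any size, $P\vdash_t r$ iff $r$ is derivable from $P$ in the respective calculus.*

*Proof.* The second statement follows from the first and Lemma 2.

For the first, let $r=\langle H,B,C\rangle$, and assume that $P$ entails $r$ minimally. If $P=\emptyset$, then $r$ is an instance of A0 or L0, respectively, since otherwise $(B,at(r)\setminus C)$ violates it. So let $P\neq\emptyset$ and $F=at(P)\setminus at(r)$. By Lemma 3(i), $|F|\le t-1$.

**LP<sup>MLN</sup>.** Call $\langle H,B',C'\rangle$ a *goal* if $B\subseteq B'\subseteq B\cup F$, and $C'$ is the union of $C$ with the heads of some rules of $P$. There are at most $2^{2t-1}$ goals, all entailed by $P$, and $r$ is one of them. We derive the goals in decreasing order of $|B'|+|C'|$.

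Let $g=\langle H,B',C'\rangle$ be a goal that is not an instance of L0, and let $U=at(P)\cup at(r)$. Then $(B',U\setminus C')$ violates $g$, so it violates some $\rho\in P$. With $G=h(\rho)$, this means
$$pb(\rho)\subseteq B',\qquad nb(\rho)\subseteq C',\qquad G\cap B'=\emptyset,\qquad G\not\subseteq C'.$$
L1 gives $\langle G,B',C'\rangle$. The goal $\langle H,B',C'\cup G\rangle$ is already derived, so L2 gives $\langle G\cup H,B',C'\rangle$.

Let $T=G\setminus(H\cup C')$. Then L1 gives $\langle H\cup T,B',C'\rangle$. Since $T\subseteq F\setminus B'$, we have $|T|\le t-1$, and the goals $\langle H,B'+x,C'\rangle$ for $x\in T$ are already derived. So L3$_t$ gives $g$. In total we use at most $4\cdot2^{2t-1}\le2^{t^2+t}$ steps.

**ASP.** We first show that any constraint $c=\langle\emptyset,B_0,C_0\rangle$ entailed by $P$ is derivable in fewer than $2^t$ steps. We may assume $B_0\cap C_0=\emptyset$. Let $P_c\subseteq P$ entail $c$ minimally, and let $E=at(P_c)\setminus at(c)$. Then $P_c\ne\emptyset$, and $|E|\le t-1$ by Lemma 3(i).

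For every $S\subseteq E$, the set $B_0\cup S$ fails to satisfy some rule of $P_c$. From that rule, A1 gives $\langle\emptyset,B_0\cup S,C_0\cup(E\setminus S)\rangle$. Resolving on the atoms of $E$ by A3$_2$ gives $c$, after $2^{|E|+1}-1$ steps in all.

Now let $D=\bigcup_{\rho\in P}nb(\rho)\setminus C$. By Lemma 3(ii), $|D|\le t(t-1)$. Call $\langle H,B',C'\rangle$ a *goal* if $B\subseteq B'\subseteq B\cup F$ and $C\subseteq C'\subseteq C\cup D$. There are at most $2^{t^2-1}$ goals, all entailed by $P$. We again derive them in decreasing order of $|B'|+|C'|$. Let $g=\langle H,B',C'\rangle$ be a goal that is not an instance of A0.

**Case 1.** Some $\rho\in P$ has $pb(\rho)\subseteq B'$, $nb(\rho)\subseteq C'$, and $h(\rho)\cap B'=\emptyset$.

Let $T=h(\rho)\cap F$. Then $h(\rho)\subseteq H\cup T\cup C$, so A1 gives $\langle H\cup T,B',C'\rangle$. The goals $\langle H,B'+x,C'\rangle$ for $x\in T$ are already derived. So $|T|$ applications of A2 give $g$.

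**Case 2.** There is no such rule.

Form $T$ by choosing one atom of $nb(\rho)\setminus C'$ for every $\rho\in P$ for which this set is non-empty. Consider any $Z\supseteq B'\cup T$ disjoint from $C'$. Only rules with $nb(\rho)\subseteq C'$ contribute to $P^Z$, so $B'$ satisfies $P^Z$ by the case assumption. But $(B',Z)$ violates $g$, and so it is not an HT-model of $P$. Hence $Z$ does not satisfy $P$.

This has two consequences. Firstly, $P$ entails $\langle\emptyset,B'\cup T,C'\rangle$, which is therefore derivable in fewer than $2^t$ steps. Secondly, $B'\cup T$ fails to satisfy some rule of $P$. That rule contributed no atom to $T$, so $|T|\le t-1$. The goals $\langle H,B',C'+x\rangle$ for $x\in T$ are already derived, and A3$_t$ gives $g$.

Each goal takes at most $2^t$ steps, which proves the bound. ∎

Theorems 1 and 2, together with the proof of Lemma 1, give a uniform answer to the $k$-$m$-$n$ problems.

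**Corollary 1.** *In each semantics, with its respective calculus, the following hold.*

(i) *Let $t=\max(2,k+m,k+n)$, where $K,M,N$ have $k,m,n$ rules. Then $K\cup M\equiv K\cup N$ iff each rule of either program is derivable from the other program in at most $2^{t^2+t}$ steps of the calculus of level $t$.*

(ii) *For $t\ge2$, $P\approx_tQ$ iff $P$ can be turned into $Q$ by repeatedly adding or deleting the conclusion of a law of level $t$ while its premises remain present.*

In particular, all LP<sup>MLN</sup> conditions with $k+m+n\le3$, including those of the 2-1-0 problem left unverified in [18], are combinations of L0, L1, L2, and L3$_2$.

### 3.4. Weights

In this subsection, a weighted program is a finite multiset of pairs $w:r$ with $w$ real. Let $\overline P$ be its set of unweighted rules, and let $s_P(Y)$ be the sum of the weights of the rules that $Y$ satisfies. Weighted programs are *w-strongly equivalent* iff $\overline P\equiv\overline Q$ and $s_P=s_Q$ [16, 18]. Weighted replacements are defined as in Definition 2, using this equivalence.

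**Corollary 2.** *Let $t\ge3$. Weighted LP<sup>MLN</sup> programs $P$ and $Q$ are connected by weighted replacements of size at most $t+1$ iff $s_P=s_Q$ and $\overline P\approx_t\overline Q$.*

*Proof.* Necessity follows by dropping the weights.

For sufficiency, replace every $w:\langle H,B,C\rangle$ by $0:\langle H,B,C\rangle$ and $w:\langle\emptyset,B,C\cup H\rangle$. Copies of a rule can be merged by adding their weights. The parts of weight zero are connected because $\overline P\approx_t\overline Q$. It remains to connect two multisets of weighted constraints with the same function $s$.

Constraints are never violated in LP<sup>MLN</sup>, so only $s$ must be preserved. Fix a finite non-empty set $U$ containing their atoms, and let $\tau=\langle\emptyset,\{a\},\{a\}\rangle$ for some $a\in U$. Besides merging, the following are replacements of size at most 4:

- add a constraint of weight zero, or add $w:\langle\emptyset,\emptyset,\emptyset\rangle$;
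- replace $w:\langle\emptyset,B,C\rangle$ by $w:\tau$ if $B\cap C\neq\emptyset$;
- split $w:\langle\emptyset,B,C\rangle$ into $w:\langle\emptyset,B+x,C\rangle$, $w:\langle\emptyset,B,C+x\rangle$, and $-w:\tau$.

These moves lead to one weight $w_Y$ on each $\langle\emptyset,Y,U\setminus Y\rangle$, for $Y\subseteq U$, and one weight on $\tau$. Adding and fully splitting $u:\langle\emptyset,\emptyset,\emptyset\rangle$ changes the last weight by $-u(2^{|U|}-1)$, so we can make it zero.

Then $s(Y)=\sum_Zw_Z-w_Y$. Summing over $Y$ shows that $s$ determines $\sum_Zw_Z$, and hence every $w_Y$. So both multisets reach the same form. ∎

## 4. Semantics of the Levels in ASP

In this section, we characterize each level of ASP by models. The idea is to replace the world $Y$ of an HT-model by several worlds that jointly imitate it on small sets of atoms.

**Definition 4 ($t$-Fans).** Let $t\ge2$. Let $\mathcal Z$ be a finite non-empty family of supersets of $X$, and let $Y=\bigcup\mathcal Z$. The pair $(X,\mathcal Z)$ is a *$t$-fan* if every subset of $Y$ with at most $t-1$ elements is contained in a member of $\mathcal Z$. The fan *satisfies* a rule $r$ if every $Z\in\mathcal Z$ satisfies $r$ and $X$ satisfies $\{r\}^Y$.

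**Theorem 3.** *In ASP, for $t\ge2$, $P\vdash_t r$ iff every $t$-fan satisfying $P$ satisfies $r$. If this holds and $P$ and $r$ are normal, then $r$ has an $\mathcal A_t$-derivation from $P$ consisting of normal rules.*

*Proof.* **Soundness.** It suffices to treat one step. Let $|P|\le t$ and $P\models r$, and let the $t$-fan $(X,\mathcal Z)$ satisfy $P$. For each $Z\in\mathcal Z$, the pair $(Z,Z)$ is an HT-model of $P$, so $Z$ satisfies $r$.

Suppose that $X$ does not satisfy $\{r\}^Y$. If the negative body of every rule of $P$ meets $Y$, then $(X,Y)$ is an HT-model of $P$ violating $r$. Otherwise at most $t-1$ rules have a negative body meeting $Y$, and a single $Z\in\mathcal Z$ meets all these bodies. Then $P^Z=P^Y$, so $(X,Z)$ is an HT-model of $P$ violating $r$. Both cases contradict $P\models r$.

**Completeness.** Let $\Gamma$ be the set of rules derivable from $P$ in $\mathcal A_t$, using only normal rules if $P$ and $r$ are normal. Suppose $r=\langle H,B,C\rangle\notin\Gamma$. We construct a $t$-fan that satisfies $P$ but not $r$. Together with soundness and Lemma 2, this proves both statements.

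Let $U=at(P)\cup at(r)$. Choose subsets $X\supseteq B$ and $D\supseteq C$ of $U$ with $\langle H,X,D\rangle\notin\Gamma$ and $|X|+|D|$ maximum. Let $Y=U\setminus D$. By A0, $X\subseteq Y$ and $X\cap H=\emptyset$.

Firstly, $X$ satisfies $P^Y$. Otherwise some $\rho\in P$ has $pb(\rho)\subseteq X$, $nb(\rho)\subseteq D$, and $h(\rho)\cap X=\emptyset$. A1 gives $\langle h(\rho),X,D\rangle$. By maximality, $\langle H,X+a,D\rangle\in\Gamma$ for all $a\in h(\rho)$. Then A2, or A1 if $h(\rho)=\emptyset$, gives $\langle H,X,D\rangle\in\Gamma$, a contradiction.

Secondly, let $T\subseteq Y$ with $|T|\le t-1$. By maximality, $\langle H,X,D+x\rangle\in\Gamma$ for all $x\in T$. Hence $\langle\emptyset,X\cup T,D\rangle\notin\Gamma$, by A3$_t$. Choose a maximal $Z_T$ with
$$X\cup T\subseteq Z_T\subseteq U\quad\text{and}\quad\langle\emptyset,Z_T,D\rangle\notin\Gamma .$$
By A0, $Z_T\subseteq Y$.

The set $Z_T$ satisfies $P$. Indeed, suppose it fails to satisfy $\rho\in P$, and let $E=h(\rho)\cup nb(\rho)$. A1 gives $\langle\emptyset,Z_T,D\cup E\rangle$. By maximality, $\langle\emptyset,Z_T+a,D\rangle\in\Gamma$ for every $a\in E$. Using A1 and A3$_2$, we remove the atoms of $E\setminus D$ one at a time and obtain $\langle\emptyset,Z_T,D\rangle\in\Gamma$, a contradiction.

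All rules used above are normal when $P$ and $r$ are. Since $t\ge2$, the sets $Z_T$ have union $Y$. Together with $X$, they form a $t$-fan that satisfies $P$ but not $r$. ∎

Read $\langle H,B,C\rangle$ as the formula $\bigwedge B\wedge\bigwedge_{c\in C}\neg c\to\bigvee H$.

**Corollary 3.** *Two ASP programs are connected by replacements with $k+m+n\le3$ iff they are intuitionistically equivalent.*

*Proof.* The laws A0, A1, and A2 are intuitionistically valid. So is A3$_2$: under the common body, the constraint yields $\neg x$, and the other premise then yields the head. By Theorem 2, $P\vdash_2r$ implies intuitionistic consequence.

Conversely, view a fan as a Kripke model with root $X$ and one terminal world for each $Z\in\mathcal Z$. The root forces $\neg c$ iff $c\notin Y$. Hence it forces a rule iff the fan satisfies that rule. By Theorem 3, $P\nvdash_2r$ gives an intuitionistic countermodel. Now apply Lemma 1. ∎

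Fans also show the effect of defining new atoms, which is an operation that does not preserve strong equivalence. For every $x\in U=at(P\cup Q)$, take a new atom $x'$. Let $\Delta$ consist of the rules "$x'\leftarrow not\ x$" and "$\leftarrow x,x'$".

**Corollary 4.** *In ASP, $P\equiv Q$ iff $P\cup\Delta\approx_3Q\cup\Delta$.*

*Proof.* Every HT-interpretation $(X,Y)$ over $U$ extends to an HT-model of $\Delta$, by adding $x'$ to both components for each $x\in U\setminus Y$. This gives the direction from right to left.

In a 3-fan satisfying $\Delta$, every $Z$ contains $x$ or $x'$, and $Y$ does not contain both. So $Z\cap U=Y\cap U$ for every $Z\in\mathcal Z$. On rules over $U$, the fan therefore behaves as the HT-interpretation $(X\cap U,Y\cap U)$. Theorem 3 and Lemma 1 give the other direction. ∎

## 5. Limits of Finite Sets of SE-Conditions

In this section, we firstly separate consecutive levels. Secondly, we determine the rule formats of ASP in which some level is complete.

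### 5.1. An Exponential Gap between Consecutive Levels

**Theorem 4.** *Let $t\ge2$ and $q\ge1$. In each semantics, there are programs $P$ and $Q$ over $tq+1$ atoms such that*

(i) *$|P|=t^q+q$, $|Q|=q+1$, and $P\approx_{t+1}Q$;*

(ii) *every program $P'$ with $P'\approx_tP$ has at least $t^q+q$ rules.*

*The programs $P$ and $Q$ are normal in ASP, and negation-free in LP<sup>MLN</sup>.*

*Proof.* Take disjoint sets $R_1,\dots,R_q$ of $t$ atoms each, called *rows*, and one more atom $b$. Let $R=\bigcup_iR_i$ and $A=R+b$. A *transversal* is a set consisting of one atom from each row. Define the following rules.

| | $c_i$ | $g(S)$ |
|---|---|---|
| ASP | $\langle\emptyset,R_i,\emptyset\rangle$ | $\langle\{b\},\emptyset,S\rangle$ |
| LP<sup>MLN</sup> | $\langle R_i+b,\emptyset,\emptyset\rangle$ | $\langle\{b\},S,\emptyset\rangle$ |

Let $P$ consist of $c_1,\dots,c_q$ and the rules $g(S)$ for all transversals $S$. Let $Q$ consist of $c_1,\dots,c_q$ and the fact $g(\emptyset)$.

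For (i), $Q$ yields $P$ by A1 or L1. Conversely, let $S$ consist of one atom from each of the first $i-1$ rows. From a weakening of $c_i$ and the rules $g(S+x)$ for $x\in R_i$, the law A3$_{t+1}$ or L3$_{t+1}$ gives $g(S)$. Downward induction on $i$ gives $g(\emptyset)$, and Lemma 1 applies.

For (ii), let $P'\approx_tP$. Then $P'\equiv P$ and $P\vdash_tP'$. The rules of $P'$ may contain atoms outside $A$.

**ASP.** For a transversal $S$, the set $A\setminus S$ satisfies $P$, and hence $P'$. The pair $(\emptyset,A\setminus S)$ violates $g(S)$, so it violates some $\rho_S\in P'$. The violation must be at $\emptyset$. Thus $pb(\rho_S)=\emptyset$ and $nb(\rho_S)\cap A\subseteq S$.

Suppose that $nb(\rho_S)$ misses a row $R_i$. Let $\mathcal Z$ consist of the sets $A\setminus S'$, for the $t$ transversals $S'$ that agree with $S$ outside $R_i$. Their union is $Y=A\setminus(S\setminus R_i)$. A set of at most $t-1$ atoms omits some atom of $R_i$, so $(\emptyset,\mathcal Z)$ is a $t$-fan.

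This fan satisfies $P$: all members of $\mathcal Z$ do, each $c_j$ has a non-empty positive body, and every other rule of $P$ has a negative body meeting $R_i\subseteq Y$. It does not satisfy $\rho_S$, contrary to Theorem 3. Hence $nb(\rho_S)\cap A=S$, and $P'$ has $t^q$ distinct rules with an empty positive body.

Next, $R_i+b$ fails to satisfy $P$, so it fails to satisfy some $\sigma_i\in P'$. Removing any atom of $R_i$ from $R_i+b$ gives a set satisfying $P$, and hence $\sigma_i$. Thus $R_i\subseteq pb(\sigma_i)\subseteq R_i+b$. This gives $q$ further rules.

**LP<sup>MLN</sup>.** We start with an observation.

(∗) Let $X\subseteq R$ meet every row. If $P\models\rho$ and $(X,A)$ violates $\rho$, then $h(\rho)\cap A=\{b\}$.

Indeed, $(X,R)$ is an HT-model of $P$, and it would violate $\rho$ if $h(\rho)$ met $R$. Since $h(\rho)$ meets $A$, (∗) follows.

Call a rule $\rho$ *short* if $h(\rho)\cap A=\{b\}$, $nb(\rho)\cap A=\emptyset$, and $pb(\rho)\subseteq R\setminus R_i$ for some $i$. We claim that no $t$-derivation from $P$ contains a short rule.

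Suppose that $\rho$ is the first short rule in such a derivation, with row $R_i=\{x_1,\dots,x_t\}$. No rule of $P$ is short, so $\rho$ is entailed by at most $t$ earlier rules. Let $X_0=R\setminus R_i$ and $X_j=X_0+x_j$ for $1\le j\le t$. All $t+1$ pairs $(X_j,A)$ violate $\rho$. Hence two of them, with indices $j<l$, violate the same earlier rule $\sigma$. Then
$$pb(\sigma)\subseteq X_j\cap X_l=X_0\quad\text{and}\quad nb(\sigma)\cap A=\emptyset .$$
Since $X_l$ meets every row, (∗) gives $h(\sigma)\cap A=\{b\}$. So $\sigma$ is short, a contradiction.

For a transversal $S$, the pair $(S,A)$ violates $g(S)$, and hence some $\rho_S\in P'$. By (∗), $h(\rho_S)\cap A=\{b\}$. As $\rho_S$ is not short, $pb(\rho_S)=S$. This gives $t^q$ distinct rules.

Finally, $(R\setminus R_i,R)$ violates $c_i$, and hence some $\sigma_i\in P'$. Then $\emptyset\ne h(\sigma_i)\cap R\subseteq R_i$, which gives $q$ further rules. ∎

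**Example 1.** Take $t=2$ and $q=1$. The ASP program
$$\leftarrow x,y.\qquad b\leftarrow not\ x.\qquad b\leftarrow not\ y.$$
and the LP<sup>MLN</sup> program
$$b\vee x\vee y.\qquad b\leftarrow x.\qquad b\leftarrow y.$$
both allow their last two rules to be replaced by the fact "$b$." No sequence of replacements with $k+m+n\le3$ achieves this.

Any finite set of $k$-$m$-$n$ conditions lies within one level. So Theorem 4 has the following consequence.

**Corollary 5.** *No finite set of $k$-$m$-$n$ SE-conditions generates strong equivalence of normal ASP programs, or semi-strong equivalence of negation-free LP<sup>MLN</sup> programs. This holds even if arbitrary programs in the syntax of Section 2.1 are allowed as intermediate steps.*

### 5.2. Classification of the Rule Formats in ASP

For $\alpha,\beta,\gamma\in\{0,1,2,\dots,\infty\}$, the *format* $[\alpha,\beta,\gamma]$ is the class of rules with $|h(r)|\le\alpha$, $|pb(r)|\le\beta$, and $|nb(r)|\le\gamma$.

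**Definition 5 (Finitely Based Formats).** A format is *finitely based* if there is a $t$ such that any two strongly equivalent programs in the format are connected by replacements of size at most $t+1$, with all intermediate programs in the format.

**Theorem 5.** *In ASP, $[\alpha,\beta,\gamma]$ is finitely based iff at least one of the following holds:*

(a) *$\beta\le1$;*

(b) *$\beta<\infty$, $\gamma=\infty$, and $\alpha\in\{0,1,\infty\}$;*

(c) *one of $\alpha,\gamma$ is $0$, and either $\beta=\infty$ or $\alpha+\gamma\in\{0,1,\infty\}$.*

By Lemma 1, applied to $P$ and $P\cup\{r\}$, a format is finitely based iff for some $t$ every entailment $P\models r$ in the format has a $t$-derivation in the format. We prove the two directions in this form.

For sufficiency, let $t$ be 2 plus the sum of the finite values among $\alpha,\beta,\gamma$. In Lemma 4 and the proof of sufficiency, *derivable* means $t$-derivable from $P$ within the format. We first record a form of the completeness of hyperresolution [13].

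**Lemma 4.** *Let $\beta<\infty$ and $\alpha\in\{0,1,\infty\}$. Let $P$ and $g=\langle H,B,C\rangle$ be in the format, with all their atoms in a finite set $U$. If $g$ is not derivable, then some $X$ with $B\subseteq X\subseteq U\setminus(H\cup C)$ satisfies $P^{U\setminus C}$.*

*Proof.* Write $[G]$ for $\langle G,B,C\rangle$. Instances of A0 in the format are derivable, so $B\cap(H\cup C)=\emptyset$.

**Case 1.** $\alpha=0$. Take $X=B$. A constraint $\rho\in P$ with $pb(\rho)\subseteq B$ and $nb(\rho)\subseteq C$ would entail $g$ on its own.

**Case 2.** $\alpha=1$. Let $X$ be the set of $x\in U$ such that $[\{x\}]$ is derivable. Then $B\subseteq X$. The rule $[\emptyset]$ and the rules $[\{x\}]$ for $x\in H\cup C$ each entail $g$, so they are not derivable. Let $\rho\in P$ have $nb(\rho)\subseteq C$ and $pb(\rho)\subseteq X$. Then $\rho$ and the rules $[\{x\}]$ for $x\in pb(\rho)$ entail $[h(\rho)]$. So $h(\rho)$ is a singleton contained in $X$.

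**Case 3.** $\alpha=\infty$. Choose a maximal $G$ with $H\subseteq G\subseteq U$ and $[G]$ not derivable, and let $X=U\setminus G$. Then $B\subseteq X$. Also $C\subseteq G$, since $[G+x]$ entails $[G]$ for $x\in C$. If some $\rho\in P$ had $nb(\rho)\subseteq C$, $pb(\rho)\subseteq X$, and $h(\rho)\subseteq G$, then $\rho$ and the derivable rules $[G+x]$ for $x\in pb(\rho)$ would entail $[G]$. ∎

*Proof of Theorem 5, sufficiency.* Suppose that $r=\langle H,B,C\rangle$ is entailed by $P$ but is not derivable. Let $U=at(P)\cup at(r)$.

**Case (a).** If $\beta=0$, then $(U\setminus(H\cup C),U\setminus C)$ violates $r$, and hence some $\rho\in P$. This $\rho$ gives $r$ by A1, a contradiction. For $\beta=1$, let
$$D=\{x\in U\mid\langle\emptyset,\{x\},C\rangle\text{ is derivable}\},\qquad E=\{x\in U\mid\langle H,\{x\},C\rangle\text{ is derivable}\}.$$
Then $C\subseteq D\subseteq E$, $H\subseteq E$, and $B\cap E=\emptyset$. So $(X,Y)=(U\setminus E,U\setminus D)$ violates $r$. Hence it violates some $\rho\in P$, at $W$ say. Let $G=H$ if $W=X$, and $G=\emptyset$ otherwise.

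The constraints $\langle\emptyset,\{c\},C\rangle$ for $c\in nb(\rho)$ are derivable. With $\rho$, they entail $\langle h(\rho),pb(\rho),C\rangle$. If $\gamma<\infty$, this is one step. If $\gamma=\infty$, we add $C$ to the negative body and remove its other atoms one at a time, by steps with two premises.

The rules $\langle G,\{a\},C\rangle$ for $a\in h(\rho)$ are derivable too. In the same way they give $\langle G,pb(\rho),C\rangle$, in one step if $\alpha<\infty$, and one head atom at a time otherwise. If $pb(\rho)=\emptyset$, this rule entails $r$. If $pb(\rho)=\{x\}$, it shows that $x\notin W$. Both are contradictions.

**Case (b).** Choose a maximal $D$ with $C\subseteq D\subseteq U$ and $\langle H,B,D\rangle$ not derivable. Let $Y=U\setminus D$. If $Y$ failed to satisfy some $\rho\in P$, then $\rho$ and the derivable rules $\langle H,B,D+x\rangle$ for $x\in pb(\rho)$ would entail $\langle H,B,D\rangle$. So $Y$ satisfies $P$. Lemma 4 now gives an $X$ such that $(X,Y)$ is an HT-model of $P$ violating $r$, a contradiction.

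**Case (c).** Let $a=\alpha+\gamma$. Among negation-free rules, and also among constraints, entailment is classical. So we are dealing with clauses having at most $a$ positive and at most $\beta$ negative literals, and we may assume that the format is $[a,\beta,0]$.

If $\beta<\infty$, Lemma 4 with $C=\emptyset$ gives a classical countermodel, a contradiction. If $\beta=\infty$ and $a<\infty$, reversing all signs gives the format $[\infty,a,0]$, which has just been treated. If $a=\beta=\infty$, resolution and weakening derive every entailed non-tautological clause. ∎

For necessity, we use a consequence of the width lower bounds of Ben-Sasson and Wigderson [2]: *for every $w$, there is an unsatisfiable 3-CNF formula $\Phi$ with no resolution refutation whose clauses all have at most $w$ literals.*

*Proof of Theorem 5, necessity.* Suppose that (a), (b), and (c) fail. If $\beta=\infty$, then $\alpha,\gamma\ge1$. The ASP programs of Theorem 4 with $q=1$ lie in $[1,\infty,1]$, so no $t$ suffices.

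Let $2\le\beta<\infty$. Given an unsatisfiable 3-CNF formula $\Phi$, we construct an entailment $\Pi\models r$ in the format, and an HT-interpretation $I(\theta)$ for each assignment $\theta$ to the variables of $\Phi$. Let $f_\rho(\theta)$ be true iff $I(\theta)$ does not violate $\rho$. The construction will have three properties:

1. For $\rho\in\Pi$, the function $f_\rho$ is constantly true or is a clause of $\Phi$.
2. The function $f_r$ is constantly false.
3. For every $\rho$ in the format with $\Pi\models\rho$, the function $f_\rho$ depends on at most $d$ variables, where $d$ depends only on the format.

These properties suffice. Given a $t$-derivation of $r$ in the format, represent each $f_\rho$ by clauses over the variables on which it depends. At every inference, the clauses of the conclusion follow classically from those of the premises, and at most $(t+1)d$ variables are involved. So they follow by resolution and weakening within those variables. After omitting the weakenings, we have a refutation of $\Phi$ of width at most $(t+1)d$. By the cited bound, no $t$ works for all $\Phi$.

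Use the literals $x,\bar x$ of $\Phi$ as atoms. Take further atoms $z$, $u_\kappa$, and $v_\kappa$, where $\kappa=l_1\vee l_2\vee l_3$ ranges over the clauses of $\Phi$. Let $W_\theta$ consist of the literals true under $\theta$ and the atoms $u_\kappa$ for which $l_1$ and $l_2$ are false. The failure of (b) and (c) leaves three cases.

**Case 1.** $\alpha,\gamma<\infty$ and $\alpha+\gamma\ge2$. For all $x$ and $\kappa$, let $\Pi$ contain
$$x\vee\bar x.\qquad u_\kappa\leftarrow\bar l_1,\bar l_2.\qquad\leftarrow u_\kappa,\bar l_3.$$
Move head atoms to the negative body as needed to fit the format. This does not change which sets satisfy a rule.

A set satisfying the first kind of rule contains all true literals of some assignment. That assignment falsifies a clause $\kappa$, so the set cannot satisfy both rules for $\kappa$. Hence $\Pi$ entails $r=\langle\emptyset,\emptyset,\emptyset\rangle$.

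Take $I(\theta)=(W_\theta,W_\theta)$. The first two kinds of rule are never violated, and the third has $f_\rho=\kappa$. Membership of an atom in $W_\theta$ depends on at most two variables, so $d=2(\alpha+\beta+\gamma)$ works.

**Case 2.** $2\le\alpha<\infty$ and $\gamma=\infty$. Let $\Pi$ contain
$$x\vee\bar x.\qquad u_\kappa\leftarrow\bar l_1,\bar l_2.\qquad z\leftarrow u_\kappa,\bar l_3.$$
Let $r$ be the fact "$z$." Both components of an HT-model satisfy these negation-free rules, so the argument of Case 1 gives $\Pi\models r$.

Take $I(\theta)=(W_\theta,at(\Pi))$. Properties 1 and 2 hold as before. The second component is constant, so $\theta$ affects a rule only through its head and positive body. Thus $d=2(\alpha+\beta)$ works.

**Case 3.** $\alpha=\infty$ and $1\le\gamma<\infty$. Let $\Pi$ contain
$$\leftarrow x,\bar x.\qquad l_1\vee l_2\vee l_3\leftarrow v_\kappa.\qquad z\leftarrow not\ v_\kappa.$$
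Let $r$ be the fact "$z$." Since $\Phi$ is unsatisfiable, every set satisfying $\Pi$ omits some $v_\kappa$. Hence $\Pi\models r$.

Let $Y_\theta$ consist of $z$, the true literals, and the atoms $v_\kappa$ for the true clauses $\kappa$. Take $I(\theta)=(\emptyset,Y_\theta)$. The set $Y_\theta$ satisfies $\Pi$, and hence every rule $\rho$ entailed by $\Pi$. For such a rule, $f_\rho$ is constantly true if $pb(\rho)\ne\emptyset$. Otherwise it states that $nb(\rho)\cap Y_\theta\ne\emptyset$. This gives all three properties, with $d=3\gamma$. ∎

## 6. Comparison with Earlier Approaches

In this section, we compare our results with three lines of work and give the sources of the laws.

Firstly, Lin and Chen [11] and Zhang et al. [18] describe the valid replacements of one size at a time by an explicit condition. Theorem 2 instead gives generators for all sizes, and Theorem 4 shows that each size from 4 onwards needs a new one. The law A0 is TAUT and CONTRA [12]. The law A1 is Lin and Chen's 1-1-0 condition, which generalizes NONMIN and S-IMP. The law L0 is the 0-1-0 condition of Wang et al. [16].

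Secondly, Wong [17] proved that TAUT, CONTRA, NONMIN, WGPPE, and S-HYP are complete for entailment between disjunctive ASP rules; see [5] for a statement of this calculus. Our A2 is a form of WGPPE, and A3$_t$ is a bounded variant of S-HYP. So the completeness of the union of the calculi $\mathcal A_t$ is essentially Wong's theorem, and we do not claim it. What is new for ASP is that each $\mathcal A_t$ captures *all* sound inferences with at most $t$ premises, that normal programs need only normal intermediate rules, and that no sound calculus on these rules with a bounded number of premises is complete. For LP<sup>MLN</sup>, Lee and Luo [8] reduce semi-strong equivalence to provability of formulas in the logic of here-and-there. We know of no earlier complete calculus operating on LP<sup>MLN</sup> rules themselves.

Thirdly, de Jongh and Hendriks [4] showed that the logic of the weak excluded middle is the weakest intermediate logic capturing strong equivalence of normal programs. Their proof uses a three-premise inference close to the ASP program of Example 1. Once arbitrary formulas may be substituted for its atoms, that single inference is enough. Theorem 4 shows that inside the syntax of rules there are infinitely many levels, and Corollary 3 identifies level 2 with intuitionistic logic.

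The method of excluding every axiomatization with boundedly many premises is familiar from database theory [3]. Classifying programs by the sizes of the parts of their rules follows Truszczyński [14], who studied computational complexity.

## 7. Conclusion

In this paper, we have determined what the $k$-$m$-$n$ conditions generate for ground ASP and LP<sup>MLN</sup> programs. Each level $t\ge2$ has a basis of four laws, and only one of them depends on $t$. Each new level can save exponentially many rules, so no finite collection of conditions is complete. For ASP, we have also given a model theory of the levels and classified the finitely based formats.

Three questions remain for future work. Firstly, we have no analogues of Theorems 3 and 5 for LP<sup>MLN</sup>. Secondly, we do not know the optimal number of steps in Theorem 2. Thirdly, the levels remain to be studied for languages with aggregates.
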